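# False Dominance in Norm Constrained Portfolio Optimization: An Elementary Proof of Corrected Non-Asymptotic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arvanitis (2025, Proposition 2) states three finite-sample results on false dominance and opportunity loss for norm-regularized portfolios, assuming iid returns with a square-exponential moment. This note treats all three by a short argument that needs no transport duality, transportation inequality, Wasserstein convergence rate or normal approximation. Two of the assertions are false as printed, and counterexamples are given. The second is proved under the necessary and sufficient condition that false dominance has positive probability without regularization. The third is proved with corrected constants. The first holds as printed because its event is empty; it is also proved, with the corrected constants, in a general form whose event need not be empty. The required regularization level falls from order $T^{-1/d}$ to order $T^{-1/2}$.

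**JEL Codes:** C44, C58, G11. **MSC2020:** 60E15, 62P20.

**Keywords:** Portfolio optimization, Stochastic dominance, Regularization, False dominance, Concentration inequality, Symmetrization.

## 1 Introduction

A portfolio that stochastically dominates a benchmark in a sample may fail to do so in the population. This error is called False Dominance (FD). Proposition 2 of Arvanitis [1] bounds its probability under norm regularization, compares it with the unregularized probability, and bounds the opportunity loss.

The argument in [1] first recasts regularization as robust optimization over a Wasserstein ball. It then controls the Wasserstein distance through transportation inequalities [2, 3], their consequences for empirical measures [4, 5], and the convergence rates of [6]. The comparison of probabilities uses the Berry–Esseen theorem and a lower bound for the normal approximation error.

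Other approaches to such guarantees exist. Sample approximation of dominance constraints is studied in [7] and [8]. Root-$T$ estimates for thresholds in a bounded interval appear in [9] and, through Rademacher averages, in [10]; these are the closest precedents for the method used here. Bounded-difference inequalities are applied to relaxed multivariate orders in [11]. Root-$T$ radii for Wasserstein robust optimization are obtained in [12] and [13]. The latter combines transportation inequalities with covering numbers or localized Rademacher complexities.

This note works directly with the largest sampling error in the dominance inequalities. Its tail is bounded by one-variable calculus, and its mean by random signs and summation by parts. The comparison of probabilities follows by changing one observation at a time. The only inequalities quoted are those of Jensen, Markov, Cauchy–Schwarz and Doob.

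The printed proposition cannot be proved word for word. Its second assertion lacks a non-degeneracy condition, and the constants in its third do not scale correctly with the unit of returns. The corrected tail bounds below are at least as strong as those that the concentration argument of [1] yields. All comments refer to the working paper; the journal text has not been compared.

Section 2 sets out the framework and the assertions of [1]. Section 3 gives the proof and then compares the result with the printed statement.

## 2 Dominance and portfolio choice framework

Let $X,X_1,\dots,X_T$ be iid return vectors in $\mathbb R^d$, with law $\mathbb P$ and empirical law $\mathbb P_T$. Write $|\cdot|$ for the Euclidean norm and $\mathbb Qf=\int f\,d\mathbb Q$. The portfolio set $\Lambda$ is compact and convex, and contains the benchmark $\tau$. Put
$$
R=\sup_{\lambda\in\Lambda}|\lambda|,\qquad \sigma^2=\mathbb E|X|^2,\qquad H=\inf_{a>0}\frac{1+\ln\mathbb E e^{a|X|^2}}{a}.
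$$
The constant $H$ is $\inf h$ in the notation of [1]. As there, $H<\infty$ is assumed throughout. The trivial cases $R=0$ and $\sigma=0$ are excluded.

For a threshold $z\in\mathbb R$, let
$$
g_{\lambda,z}(x)=(z-\tau'x)_+-(z-\lambda'x)_+ .
$$
This function is $2R$-Lipschitz and vanishes at $x=0$. Given a non-empty threshold set $\mathcal Z\subseteq\mathbb R$, define the dominance margin
$$
\Delta(\lambda,\mathbb Q)=\inf_{z\in\mathcal Z}\mathbb Qg_{\lambda,z}.
$$
The portfolio $\lambda$ dominates $\tau$ under $\mathbb Q$ if $\Delta(\lambda,\mathbb Q)\ge0$.

Second order dominance, the case of [1], is obtained when $\mathcal Z$ is a non-degenerate interval containing all possible portfolio returns. A smaller interval, as in [14], or a finite grid is also allowed here. Dominance then refers to those thresholds. The unregularized FD probability is
$$
\pi_T=\Pr\big(\exists\lambda\in\Lambda:\ \Delta(\lambda,\mathbb P_T)\ge0>\Delta(\lambda,\mathbb P)\big).
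$$

### 2.1 Regularization and the three assertions

Fix a 1-Lipschitz utility $u$, extended to $\mathbb R$ if necessary, an exponent $p\in[1,\infty]$, and a multiplier $\xi_T\ge0$. The multiplier is taken non-random, since it appears in the probability bounds. Put $d(p)=d^{|1/p-1/2|}\ge1$.

The regularized portfolio $\lambda_T$ maximizes $\mathbb P_Tu(\lambda'x)-\xi_T\|\lambda-\tau\|_p$ over the empirically dominant portfolios. The population solution is $\lambda^\star$.

The adverse event $\mathcal E$ of [1] is defined through a Wasserstein ball, as recalled in Section 3.3. The proof in [1] uses it through the two inequalities
$$
\Delta(\lambda_T,\mathbb P_T)\ge\xi_T\|\lambda_T-\tau\|_p,\qquad \Delta(\lambda_T,\mathbb P)<0. \tag{1}
$$
With the convention $\inf\emptyset=+\infty$, set
$$
\eta=\inf_{\mathcal E}\xi_T\|\lambda_T-\tau\|_p,\qquad 
\delta=\inf_{\mathcal E}\big(-\Delta(\lambda_T,\mathbb P)\big),\qquad 
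M=\frac{\eta+\delta}{2d(p)R}.
$$
The opportunity loss event is
$$
\mathcal L=\Big\{\big|\mathbb P_Tu(\lambda_T'x)-\mathbb Pu(\lambda^{\star\prime}x)\big|>d(p)\,(\mathbb P_T|x|)\,\|\lambda_T-\lambda^\star\|_p+|\lambda^\star|\xi_T\Big\}.
$$

For $d>2$ and a fixed $m>2$, let $C(d)=2\cdot3^d/d$ if $\sqrt T>3^d/d$, and $C(d)=4\mathbb E|X|^m$ otherwise. Put
$$
c_T=C(d)T^{-1/d},\qquad \Psi_T(t)=\exp\Big(-\frac{(1-c_T/T)^2\,Tt^2}{2H^2}\Big).
$$
Proposition 2 of [1] asserts the following.

- **(A)** If $\eta>2d(p)Rc_T$, then $\Pr(\mathcal E)\le\Psi_T(M)$. Also, $\Pr(\mathcal E)\to0$ if $T\eta^2\to\infty$.
- **(B)** For large $T$, if $\eta>2d(p)R\max\{c_T,H\sqrt{2\ln T/T}\}$, then $\Pr(\mathcal E)<\pi_T$.
- **(C)** If $\xi_T>c_T$, then $\Pr(\mathcal L)\le\Psi_T(\xi_T)$.

## 3 Results

The quantity to be controlled is
$$
G_T=\sup_{\lambda\in\Lambda,\,z\in\mathbb R}(\mathbb P_T-\mathbb P)g_{\lambda,z}.
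$$
It is non-negative because $\tau\in\Lambda$, and it is $(2R/T)$-Lipschitz in each observation. Taking infima over $z$ gives
$$
\Delta(\lambda,\mathbb P_T)-\Delta(\lambda,\mathbb P)\le G_T\qquad\text{for all }\lambda\in\Lambda. \tag{2}
$$

For comparison with [1], let $W_T$ be the infimum of $\int|x-y|\,d\gamma$ over couplings $\gamma$ of $\mathbb P_T$ and $\mathbb P$. Integrating against a coupling shows that $|(\mathbb P_T-\mathbb P)f|\le W_T$ for 1-Lipschitz $f$. No estimate of $W_T$ will be needed. Define
$$
b_T=\min\Big\{\frac{3\sigma}{\sqrt T},\ \mathbb EW_T\Big\},\qquad 
\Phi_T(t)=\exp\Big(-\frac{T(t-b_T)_+^2}{2H}\Big).
$$

### 3.1 Tail and mean of the sampling error

**Proposition 1 (Tail).** *If $F=F(X_1,\dots,X_T)$ is $(1/T)$-Lipschitz in each argument, then for $t\ge0$,*
$$
\Pr(F\ge\mathbb EF+t)\le e^{-Tt^2/(2H)}.
$$

*Proof.* Let $Y$ be a real random variable with $\ln\mathbb Ee^{Y^2}\le L<\infty$. For $s\ge0$, put $\psi(s)=\ln\mathbb Ee^{s(Y-\mathbb EY)}$. Let $\mathbb E_s$ denote expectation under the density $\rho_s=e^{s(Y-\mathbb EY)-\psi(s)}$, and put $K=\mathbb E_s\ln\rho_s=s\psi'-\psi$. Then
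$$
\psi'=\mathbb E_sY-\mathbb EY,\qquad \psi''=\operatorname{Var}_sY,\qquad K'=s\psi''\ge0,\qquad K(0)=0 .
$$
Jensen's inequality gives $\mathbb E_sY^2-K\le\ln\mathbb E_s(e^{Y^2}/\rho_s)\le L$. This has two consequences. First,
$$
(\psi')^2\le2\mathbb E_sY^2+2\mathbb EY^2\le2(2L+K).
$$
Second, $\psi''\le L+K$, so $\psi'\le s(L+K)$ because $K$ is non-decreasing. Hence $2\psi'\psi''\le2(L+K)K'$, which integrates to $(\psi')^2\le K(2L+K)$. Together,
$$
(\psi')^2\le\min\{K,2\}\,(2L+K)\le2(1+L)K,
$$
and therefore
$$
\psi=s\psi'-K\le s\psi'-\frac{(\psi')^2}{2(1+L)}\le\frac{(1+L)s^2}{2}.
$$

For 1-Lipschitz $f$, take $Y=\sqrt a\,(f(X)-f(0))$ and $L=\ln\mathbb Ee^{a|X|^2}$. Optimizing over $a$ yields
$$
\mathbb Ee^{s(f(X)-\mathbb Ef(X))}\le e^{Hs^2/2}. \tag{3}
$$
Now integrate out $X_T,\dots,X_1$ in turn. Each partial integral of $F$ is $(1/T)$-Lipschitz in its remaining arguments. So $T$ applications of (3) give $\mathbb Ee^{s(F-\mathbb EF)}\le e^{Hs^2/(2T)}$. Markov's inequality with $s=Tt/H$ completes the proof. $\square$

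Inequality (3) is known: it is the dual form [2] of an inequality of Bolley and Villani [3]. The calculation above is a scalar version of their separation of small and large entropy. The last step is the usual martingale argument; see [15] and [16].

**Proposition 2 (Mean).** *For every $T\ge1$, $\ \mathbb EG_T\le6R\sigma/\sqrt T$.*

*Proof.* Let $(\tilde X_t)$ be an independent copy of the sample, and let $(\varepsilon_t)$ be independent uniform signs. By Jensen's inequality and symmetry,
$$
T\,\mathbb EG_T\le\mathbb E\sup_{\lambda,z}\sum_t\varepsilon_t\big(g_{\lambda,z}(X_t)-g_{\lambda,z}(\tilde X_t)\big)\le\mathbb E\sup_{\lambda,z}\sum_t2\varepsilon_tg_{\lambda,z}(X_t). \tag{4}
$$

Condition on the sample and order it so that $r_t=R|X_t|$ is non-decreasing. Let $z_t$ be the point of $[-r_t,r_t]$ nearest to $z$. As a function of $z$, $g_{\lambda,z}(X_t)$ is constant on each side of this interval. Since $2y_+=y+|y|$,
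$$
2g_{\lambda,z}(X_t)=(\lambda-\tau)'X_t+|z_t-\tau'X_t|-|z_t-\lambda'X_t|. \tag{5}
$$

For bounded functions $v,w$ on any set,
$$
\sup(v+|w|)+\sup(v-|w|)\le\sup(v+w)+\sup(v-w).
$$
Indeed, the first term on the left equals the larger term on the right, and the second is at most the smaller. Applying this to one sign at a time gives
$$
\mathbb E_\varepsilon\sup\sum_t\varepsilon_t|w_t|\le\mathbb E_\varepsilon\sup\sum_t\varepsilon_tw_t .
$$
Treat the three terms of (5) separately, using the symmetry of the signs and $\mathbb E_\varepsilon\sum_t\varepsilon_t\tau'X_t=0$. The conditional expectation of the last supremum in (4) is then at most $A+B+(A+B)$, where
$$
A=\mathbb E_\varepsilon\sup_\lambda\sum_t\varepsilon_t\lambda'X_t,\qquad B=\mathbb E_\varepsilon\sup_z\sum_t\varepsilon_tz_t .
$$

Put $V=(\sum_tr_t^2)^{1/2}$. Cauchy–Schwarz gives $A\le R\,\mathbb E_\varepsilon|\sum_t\varepsilon_tX_t|\le V$.

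Next, $z_t=\operatorname{sgn}(z)\,\omega_tr_t$, where $\omega_t=\min\{1,|z|/r_t\}$, with $\omega_t=1$ if $r_t=0$. These weights lie in $[0,1]$ and are non-increasing in $t$. Summation by parts therefore gives, for every $z$,
$$
\Big|\sum_t\varepsilon_tz_t\Big|\le\max_k|N_k|,\qquad N_k=\sum_{t\le k}\varepsilon_tr_t .
$$
Doob's inequality $\mathbb E_\varepsilon\max_kN_k^2\le4\mathbb E_\varepsilon N_T^2$ yields $B\le2V$. Thus $T\,\mathbb EG_T\le6\,\mathbb EV\le6R\sigma\sqrt T$. $\square$

Symmetrization is standard, and the removal of absolute values is an easy case of the contraction principle [17, Theorem 4.12]. For the use of these tools with positive parts of affine functions, see [18] and [10]. Clipping $z$ separately at each observation makes the bound independent of the range of thresholds.

### 3.2 Bounds for False Dominance and opportunity loss

**Proposition 3 (False Dominance and Opportunity Loss).** *Suppose that the returns are iid and $H<\infty$. Let $d\ge1$ and $\mathcal Z$ be arbitrary. Let $\lambda_T\in\Lambda$ be any sample-dependent portfolio, and let $\mathcal E$ be any event on which (1) holds.*

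1. *For every $T\ge1$,*
$$
\Pr(\mathcal E)\le\Phi_T\Big(\frac{\eta+\delta}{2R}\Big)\le\Phi_T(M).
$$
*In particular, $\Pr(\mathcal E)\to0$ if $T\eta^2\to\infty$.*

2. *There is $T_0=T_0(\mathbb P,\Lambda,\tau,\mathcal Z)$ such that, whenever $T\ge T_0$ and $\eta\ge8R\sigma/\sqrt T$,*
$$
\Pr(\mathcal E)<\pi_T\quad\text{if and only if}\quad\pi_T>0 .
$$

3. *For every $T\ge1$, every 1-Lipschitz $u$ and every fixed $\lambda^\star\in\Lambda$,*
$$
\Pr(\mathcal L)\le\min\big\{\Phi_T(\xi_T),\ 2e^{-T\xi_T^2/(2H)}\big\}.
$$

*Proof.* **Part 1.** By (1) and (2), $G_T\ge\eta+\delta$ on $\mathcal E$. The variable $F=G_T/(2R)$ has mean at most $b_T$, by Proposition 2 and $F\le W_T$. Apply Proposition 1 to $F$. The limit follows from $\sqrt T\,b_T\le3\sigma$.

**Part 2.** Necessity is clear, so suppose $\pi_T>0$. For a finite list $\mathbf x$ of points in the support of $\mathbb P$, with empirical law $\mathbb P_{\mathbf x}$, put
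$$
S(\mathbf x)=\sup\{\Delta(\lambda,\mathbb P_{\mathbf x}):\ \lambda\in\Lambda,\ \Delta(\lambda,\mathbb P)<0\}.
$$
On lists of length $T$, the function $S$ is $(2R/T)$-Lipschitz in each entry, and $S\le G_T$ by (2). Evaluating $S$ at the sample,
$$
\Pr(\mathcal E)\le\Pr(S\ge\eta),\qquad \Pr(S>0)\le\pi_T .
$$
If $S\le0$ on all lists of all lengths, then $\Pr(\mathcal E)=0<\pi_T$. Otherwise it suffices to find one list of length $T$ with $0<S<\eta$. Its entries lie in the support and $S$ is continuous, so $\Pr(0<S<\eta)>0$ follows.

Fix a list on which $S$ is positive, and let $\kappa$ be the largest norm of its entries. Repeat it periodically to obtain a list $\mathbf y$ of length $T$. As $T$ grows, the empirical weights converge to those of the fixed list. Hence there is $T_0$ such that $S(\mathbf y)>0$ and $\kappa<\sigma\sqrt T$ for all $T\ge T_0$.

By Markov's inequality and Proposition 2,
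$$
\Pr(G_T\ge\eta)+\Pr\big(\max_t|X_t|>3\sigma\sqrt T\big)\le\tfrac34+\tfrac19<1 .
$$
So some list $\mathbf x$ of length $T$ has $S(\mathbf x)<\eta$ and $\max_t|x_t|\le3\sigma\sqrt T$. Change $\mathbf x$ into $\mathbf y$ one entry at a time. Each change moves $S$ by at most $2R(3\sigma\sqrt T+\kappa)/T<\eta$. The first list in this chain with $S>0$ therefore has $S<\eta$.

**Part 3.** By the Lipschitz property of $u$ and the comparison of norms,
$$
\big|\mathbb P_Tu(\lambda_T'x)-\mathbb P_Tu(\lambda^{\star\prime}x)\big|\le d(p)\,(\mathbb P_T|x|)\,\|\lambda_T-\lambda^\star\|_p .
$$
If $\lambda^\star=0$, this shows that $\mathcal L$ is empty. Otherwise $\mathcal L\subseteq\{|F|>\xi_T\}$, where $F=(\mathbb P_T-\mathbb P)f$ and $f(x)=u(\lambda^{\star\prime}x)/|\lambda^\star|$ is 1-Lipschitz. Here $\mathbb EF=0$, $\mathbb EF^2\le\sigma^2/T$ and $|F|\le W_T$, so $\mathbb E|F|\le b_T$. Proposition 1 applied to $|F|$ gives the first bound, and applied to $\pm F$ gives the second. $\square$

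Optimality of $\lambda_T$ plays no role. One may choose $\lambda_T$ to satisfy (1) whenever some portfolio does, so the result also covers the event that such a portfolio exists. By part 1, $\Pr(\mathcal E)\le\alpha\in(0,1)$ as soon as
$$
\sqrt T\,(\eta+\delta)\ge2R\big(3\sigma+\sqrt{2H\ln(1/\alpha)}\big).
$$

### 3.3 Comparison with the printed statement

Nothing in this subsection is used in the preceding proofs.

**The constants.** For every $c\ge b_T$ and $t>c$,
$$
\Phi_T(t)\le\exp\Big(-\frac{(1-c/t)^2\,Tt^2}{2H}\Big). \tag{6}
$$
The right side is what the concentration argument of [1] yields from an estimate $\mathbb EW_T\le c$. The printed $\Psi_T$ has $H^2$ in place of $H$, and $c_T/T$ in place of $c_T/t$.

Since $b_T\le\mathbb EW_T$, Proposition 3 recovers (6) for every valid estimate of $\mathbb EW_T$. Independently of any such estimate, for $d>2$ the choice $c=c_T$ is admissible for all large $T$. It is admissible for every $T$ if $1\le\sigma\le6$, since then $C(d)\ge3\sigma$.

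If $d>2$ and $H>1$, then $b_T/c_T\to0$ gives $\Phi_T(t)\le\Psi_T(t)$ for all $t>c_T$ once $T$ is large. The printed constants are thus recovered in that range.

**Assertion (A) holds as printed.** Let $\mathcal Z$ be the full interval of Section 2, with $z_0=\inf\mathcal Z$. Let $\mathcal M$ be the first Wasserstein ball of radius $\xi_T$ about $\mathbb P_T$, for the cost $\|x-y\|_q$ with $1/p+1/q=1$. The event of [1] requires, among other conditions, a portfolio $\lambda$ with
$$
\inf_{\mathbb Q\in\mathcal M}\mathbb Qg_{\lambda,z}>0\qquad\text{for all }z\in\mathcal Z,\ z>z_0 . \tag{7}
$$
No such portfolio exists when $\xi_T>0$.

- If $\tau\ne0$, translate the sample by a vector of $\ell_q$-length $\xi_T$ that raises the benchmark return. The resulting $\mathbb Q$ lies in $\mathcal M$. Some admissible $z$ is below all its benchmark returns, and then $\mathbb Qg_{\lambda,z}\le0$.
- If $\tau=0$, then $z_0\le0$, and $\lambda=0$ clearly fails (7). For $\lambda\ne0$, move mass $\epsilon$ from one observation a distance $\xi_T/\epsilon$ in the direction that lowers $\lambda'x$ fastest. Letting $\epsilon\to0$ bounds the infimum in (7) by $z_+-\xi_T\|\lambda\|_p$, which is negative for some admissible $z$.

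So under the hypothesis of (A) the event is empty, and (A) follows with its printed constants.

Proposition 3 does not rely on this degeneracy. Its events can be non-empty with $\xi_T>0$ when the thresholds stay away from the bottom of the return range. With all thresholds and $\xi_T=0$, it bounds by $\Phi_T(\delta/(2R))$ the probability that some empirically dominant portfolio violates population dominance by at least a given $\delta>0$.

**Assertion (B) needs $\pi_T>0$, and nothing more.** If all assets have the same return and $\Lambda$ is the simplex, then $\mathcal E$ is empty and the conclusion of (B) reads $0<0$. On the other hand, the hypothesis of (B) implies $\eta\ge8R\sigma/\sqrt T$ for large $T$. Part 2 therefore proves (B) whenever $\pi_T>0$.

**Assertion (C) is false as printed.** Take $T=1$, $d=3$, $\Lambda=\{e_1\}$, $u(y)=y$ and $X=Ye_1$. Then
$$
\Pr(\mathcal L)=\Pr(|Y-\mathbb EY|>\xi_1),\qquad c_1=4\mathbb E|Y|^m .
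$$

- Let $Y=\pm s$ with equal probabilities, with $s$ small enough to choose $4s^m<\xi_1<s$. Then $\Pr(\mathcal L)=1>\Psi_1(\xi_1)$. Thus $c_T$ is not a valid threshold in general.
- Let $Y=s|N|$, with $N$ standard normal. Then $c_1=k_1s^m$ and $H=k_2s^2$ for positive constants $k_1,k_2$. Also $-\xi_1^{-2}\ln\Pr(\mathcal L)\to1/(2s^2)$ as $\xi_1\to\infty$. So (C) would force $(1-k_1s^m)^2\le k_2^2s^2$. This fails for small $s$ because of $H^2$, and for large $s$ because of the factor $(1-c_T/T)^2$.

These are the three features corrected in (6).

### 3.4 Discussion

Duality can also be avoided when robust constraints are imposed on an arbitrary threshold set, where they may be feasible. Suppose that on $\mathcal E$ one has $\Delta(\lambda_T,\mathbb Q)\ge0$ for all $\mathbb Q\in\mathcal M$, while $\Delta(\lambda_T,\mathbb P)<0$. Then $\mathbb P\notin\mathcal M$, so $\xi_T=\theta w$ with $0\le\theta<1$, where $w$ is the $\ell_q$-Wasserstein distance between $\mathbb P_T$ and $\mathbb P$. The mixture $(1-\theta)\mathbb P_T+\theta\mathbb P$ lies in $\mathcal M$, which gives $\delta\le2R(1-\theta)W_T$. The inequality $\|x\|_q\|y\|_p\le d(p)|x||y|$ gives $\eta\le2Rd(p)\theta W_T$. Hence $W_T\ge M$ on $\mathcal E$, and Proposition 1 applied to $W_T$ yields
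$$
\Pr(\mathcal E)\le\exp\Big(-\frac{T(M-\mathbb EW_T)_+^2}{2H}\Big).
$$
This variant retains the centering $\mathbb EW_T$. In Proposition 3 the centering is at most $3\sigma/\sqrt T$, although $\sigma$ and $H$ may themselves grow with the number of assets.

Independence is used throughout. Dependent returns would require further arguments.
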